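# A substitution principle in total variation for high-dimensional sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a normal population, the unbiased sample covariance matrix of $n$ observations has the law of the known-mean sample covariance matrix of $n-1$ observations. Zheng, Bai and Yao showed that this substitution of $n-1$ for $n$ remains correct in the central limit theorem for linear spectral statistics of populations with independent components. We determine when it is correct for all statistics at once, that is, for the law of the whole matrix in total variation. Our populations are sub-Gaussian, satisfy a Poincaré inequality and contain a normal noise component. Their coordinates may be dependent, and the dimension may be a small multiple of $n$. In this class the principle holds if and only if Mardia's multivariate skewness is $o(\sqrt n)$, although neither matrix need be close to a Wishart matrix. The result extends to two-sample Fisher matrices and to residuals from $o(\sqrt n)$ regressors, an order that cannot be improved. The proof rests on a high-dimensional form of the independence of the sample mean and the sample covariance matrix.

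## 1. Introduction

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent observations from a population in $\mathbb R^p$ with mean $\boldsymbol\mu$ and covariance matrix $\Sigma$. With $N=n-1$, put

$$
\mathbf S=\frac1N\sum_{j=1}^n(\mathbf x_j-\bar{\mathbf x})(\mathbf x_j-\bar{\mathbf x})^\top,\qquad
\mathbf S_N^0=\frac1N\sum_{j=1}^N(\mathbf x_j-\boldsymbol\mu)(\mathbf x_j-\boldsymbol\mu)^\top .
$$

Data analysis uses the first matrix, while most of random matrix theory concerns the second. For a normal population the two have the same law. Every known-mean result then applies to $\mathbf S$ once $n$ is replaced by $N$.

When $p/n$ has a positive limit, this replacement changes limit laws, even that of $\operatorname{tr}\mathbf S^2$. Zheng, Bai and Yao [21] proved that it gives the right correction to the Bai–Silverstein central limit theorem [2] for non-normal populations with independent components; see also Pan [13]. They called this the *substitution principle* and asked how universal it is. Their theorem covers linear spectral statistics. The normal identity covers every statistic, including eigenvector statistics, maxima of entries and sparse principal components.

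Later work has widened the range of models for particular statistics. Central limit theorems for linear spectral statistics are known under weaker structural conditions [12] and for dependent coordinates [19]. They are also known for separable covariance matrices, a class that includes residual covariance matrices [1, 15]. Bloemendal, Knowles, Yau and Yin [4] treat extreme eigenvalues and eigenvectors with and without centering. For the whole matrix, Bubeck and Ganguly [6] obtain a normal approximation in total variation for independent log-concave entries, which requires $n\gg p^3$.

This paper studies the distance

$$
\Delta_n=d_{\rm TV}\big(\mathcal L(\mathbf S),\mathcal L(\mathbf S^0_N)\big)=\sup_{\mathcal A}\big|\Pr(\mathbf S\in\mathcal A)-\Pr(\mathbf S_N^0\in\mathcal A)\big|
$$

for $p$ up to a multiple of $n$. It turns out to be governed by Mardia's skewness [11],

$$
\beta=\mathbb E\big\{(\mathbf x_1-\boldsymbol\mu)^\top\Sigma^{-1}(\mathbf x_2-\boldsymbol\mu)\big\}^3 .
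$$

Under the assumptions of Section 2, which do not include independent components, we prove that

$$
\Delta_n\to0\quad\Longleftrightarrow\quad \beta=o(\sqrt n).\tag{1.1}
$$

For symmetric populations we get $\Delta_n=O(\sqrt p/n)$. For i.i.d. skewed components, $\Delta_n\to1$ as soon as $p\gg\sqrt n$, although the principle of [21] remains valid. Our hypotheses on tails, smoothness and $p/n$ are stronger than those of [21], so neither result contains the other.

Two natural approaches do not give (1.1). Comparison with the Wishart law fails: with i.i.d. components of nonzero excess kurtosis and $p\to\infty$, the diagonal alone separates $\mathbf S_N^0$ from a Wishart matrix. Direct perturbation also fails. Computed from one sample, $N\mathbf S$ and $N\mathbf S_N^0$ differ by order $p$ in Frobenius norm, whereas their laws detect shifts of order $\sqrt n$.

We use instead the other half of normal sampling theory, the independence of $\bar{\mathbf x}$ and $\mathbf S$. Exact independence characterizes normality [10]. We show that the departure from it, measured by relative entropy, is at most of order $\beta+p/n$. The reason is that $(\bar{\mathbf x},\mathbf S)$ says very little about any one observation. To prove this we borrow second-moment and chaos calculations from the theory of spiked matrices [9, 14], and a lower-tail argument of Talagrand [17, Section 2.2].

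Sections 2 and 3 state the one-sample and two-sample results, and Section 4 draws consequences for testing. Section 5 contains the proofs. The Appendix discusses the assumptions.

## 2. Substitution principle for the whole sample covariance matrix

We allow a linear model for the means. Let

$$
\mathbf x_j=\boldsymbol\mu_j+\Gamma X_j,\qquad j=1,\dots,n,
$$

where $\Gamma$ is invertible and the $X_j$ are independent copies of $X\in\mathbb R^p$, with $\mathbb EX=0$ and $\mathbb EXX^\top=I$. The rows of $(\boldsymbol\mu_1,\dots,\boldsymbol\mu_n)$ lie in a known subspace $\mathcal D\subset\mathbb R^n$ of dimension $1\le k<n$. Let $H$ be the orthogonal projection onto $\mathcal D$, and put $h_j=H_{jj}$, $P=I-H$ and $N=n-k$. With $\mathbf X=(X_1,\dots,X_n)$, the residual and known-mean covariance matrices are

$$
\mathbf S=\frac1N\Gamma\mathbf XP\mathbf X^\top\Gamma^\top,\qquad
\mathbf S^0_N=\frac1N\Gamma\mathbf XP^0\mathbf X^\top\Gamma^\top,
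$$

where $P^0$ projects onto the first $N$ coordinates. Ordinary centering is the case $\mathcal D=\operatorname{span}(\mathbf 1)$. The distance $\Delta_n$ is defined as before and does not depend on $\Gamma$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The cumulant tensors of $X$ are denoted by $\kappa_d$, so that $\beta=|\kappa_3|^2$. Fix $K\ge1$. Positive constants $C,c$ depend only on $K$.

**Assumption (a).** $X$ has the law of $X'+K^{-1/2}z$, where $z\sim\mathcal N(0,I)$ is independent of $X'$.

**Assumption (b).** For all smooth $f$ and all $t\in\mathbb R^p$,
$$\operatorname{Var}f(X)\le K\,\mathbb E|\nabla f(X)|^2,\qquad \mathbb Ee^{\langle t,X\rangle}\le e^{K|t|^2/2}.$$

**Assumption (c).** $p\le c_0n$, where $c_0=c_0(K)>0$ is sufficiently small.

**Assumption (d).** $\max_jh_j\le1/(2\sqrt n)$. In particular $k\le\sqrt n/2$.

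Assumptions (a) and (b) hold for the standardized version of $g(\zeta)+z$, where $\zeta$ is an independent standard normal vector of any dimension and $g$ is any map with bounded Lipschitz constant. This includes nonlinear factor models and strongly log-concave signals observed with normal error. They also hold for independent components, each a bounded variable plus normal noise [20]. There is no condition on the spectrum or the singular vectors of $\Gamma$.

We begin with the near independence of the fitted means and the residual covariance matrix. Let $A$ be an $n\times k$ matrix whose columns form an orthonormal basis of $\mathcal D$. Then $\mathbf XA$ is the standardized error of the fitted means. Let $\gamma_\lambda$ denote the law of a matrix with independent $\mathcal N(0,\lambda)$ entries.

**Theorem 2.1.** *Under Assumptions (a)–(d),*

$$
\mathrm{KL}\big(\mathcal L(\mathbf S,\mathbf XA)\,\big\|\,\mathcal L(\mathbf S)\otimes\gamma_1\big)\le C\Big(\beta+\frac{kp}{n}\Big).
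$$

*If $\mathbf 1\in\mathcal D$, the left side is at least $\beta/(16K)$.*

The main result is the following.

**Theorem 2.2 (One-sample substitution principle).** *Under Assumptions (a)–(d),*

$$
\Delta_n\le C\left\{\frac{k\sqrt p}{n}+\sqrt{\frac{\beta(\beta+k)}{n}}\right\}.
$$

*In particular, $\Delta_n\le C(k+\beta)/\sqrt n$.*

Both the skewness and the number of regressors are real obstructions.

**Theorem 2.3.** *Assume (b) and $p\le n$.*

*(i) There is $C_0=C_0(K)$ such that, if $\mathbf 1\in\mathcal D$, $k\le\sqrt n$ and $\beta\ge C_0k$, then*
$$\Delta_n\ge\frac{\beta^2}{\beta^2+Cn}.$$

*(ii) For every design, with $\eta=|\kappa_4|\sum_jh_j(1-h_j)$,*
$$\Delta_n\ge\frac{\eta^2}{\eta^2+Cn^2}.$$

Theorems 2.2 and 2.3(i) give the characterization announced in (1.1).

**Corollary 2.1.** *Assume (a)–(d) with $K$ fixed, $\mathbf 1\in\mathcal D$ and $k=o(\sqrt n)$. Then $\Delta_n\to0$ if and only if $\beta/\sqrt n\to0$. If $\beta/\sqrt n\to\infty$, then $\Delta_n\to1$.*

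**Remark 2.1.** Only the non-normal directions count in Assumption (c). Suppose that $X=(X^{(1)},X^{(2)})$, where $X^{(2)}$ is standard normal and independent of $X^{(1)}$. By rotation invariance, $\mathbf S$ and $\mathbf S^0_N$ (with $\Gamma=I$) have the same conditional law given their upper left block. Hence $\Delta_n$ equals its value for $X^{(1)}$. Factor models with at most $c_0n$ factors and normal errors are therefore covered for every $p$.

## 3. Substitution principle for the two-sample Fisher matrix

Take two independent samples of sizes $n_1,n_2$ in dimension $p$, with designs of ranks $k_1,k_2$ and skewnesses $\beta_1,\beta_2$. Let $\mathbf S_1,\mathbf S_2$ be the residual covariance matrices. Let $\mathbf S^0_1,\mathbf S^0_2$ be the known-mean matrices with sample sizes $n_1-k_1$ and $n_2-k_2$.

**Theorem 3.1 (Two-sample substitution principle).** *If both samples satisfy Assumptions (a)–(d), then*

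$$
d_{\rm TV}\big(\mathcal L(\mathbf S_1,\mathbf S_2),\mathcal L(\mathbf S^0_1,\mathbf S^0_2)\big)\le C\sum_{i=1}^2\frac{k_i+\beta_i}{\sqrt{n_i}} .
$$

*The same bound holds for the laws of $\mathbf S_1\mathbf S_2^{-1}$ and $\mathbf S^0_1(\mathbf S^0_2)^{-1}$.*

This follows from Theorem 2.2, since total variation is subadditive over independent factors and does not increase under measurable maps. The two populations may have different shapes and different covariance matrices.

## 4. Applications to hypothesis testing

For every test function $\phi$ with values in $[0,1]$,

$$
\sup_\Gamma\big|\mathbb E\phi(\mathbf S)-\mathbb E\phi(\mathbf S_N^0)\big|\le\Delta_n .
$$

Suppose that Assumptions (a)–(d) hold and $k+\beta=o(\sqrt n)$. Then any known-mean test based on the sample covariance matrix, run on $\mathbf S$ with nominal sample size $n-k$, keeps its asymptotic size and its entire power function. No limit law for the test statistic is needed. This covers likelihood ratio, largest root, maximum entry and sparse eigenvalue tests. Theorem 3.1 gives the same conclusion for two-sample tests, under both null and alternative hypotheses.

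For illustration, let $X$ have i.i.d. components with a fixed law, of skewness $\gamma_3$ and excess kurtosis $\gamma_4$, and keep Assumptions (a)–(d). Then $\beta=p\gamma_3^2$ and $|\kappa_4|=\sqrt p\,|\gamma_4|$.

- If $\gamma_3=0$, centering costs one observation for all tests, with error $O(\sqrt p/n)$.
- If $\gamma_3\ne0$, centering costs one observation for all tests if and only if $p=o(\sqrt n)$. For $\Gamma=I$, the failure is detected by $\sum_{a,b}(S_{aa}-1)(S_{ab}-\delta_{ab})(S_{bb}-1)$ minus a linear term.
- If $\gamma_3=0$, $\gamma_4\neq0$ and $p\asymp n$, fitting $k$ regressors costs $k$ observations for all tests if and only if $k=o(\sqrt n)$.

## 5. Proofs

The technical lemmas are stated and proved in Section 5.4. We take $\Gamma=I$. Since $p\ge1$, decreasing $c_0$ lets us assume that $n$ is large whenever (c) is in force. Standard Gaussian inequalities and sub-Gaussian norm bounds can be found in [3, 5, 18].

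Let $s$ be either $\sqrt K\,X'$ or $\sqrt{2K}\,X'$. Adding normal noise does not change cumulants of order at least three. Jensen's inequality and Lemma 5.1 therefore give, for some $\tau\in[0,2K]$,

$$
\begin{gathered}
\mathbb Es=0,\qquad \mathbb Ess^\top=\tau I,\qquad \mathbb Ee^{\langle t,s\rangle}\le e^{C|t|^2},\\
|\kappa_3(s)|^2\le C\beta\le Cp,\qquad |\kappa_d(s)|\le C^dd!\sqrt p\quad(d\ge3).
\end{gathered}\tag{5.1}
$$

A *working sample* is a $p\times n$ matrix $Y=M+Z$ of the following kind. The matrix $Z=(z_1,\dots,z_n)$ is standard normal and independent of $M=(s_1,\dots,s_n)$. The $s_j$ are independent, and each has either the law of $s$ or the law $\mathcal N(0,\tau I)$. In the latter case column $j$ is called *normal*. Put

$$
\lambda=1+\tau,\qquad u_j=s_j-\tau z_j,\qquad U=(u_1,\dots,u_n).
$$

### 5.1 Proof of Theorem 2.1

We prove a stronger bound that will be used again. Let $Y$ be a working sample. Let $H$ be any orthogonal projection of rank $1\le r\le n/4$ with $H_{jj}\le n^{-1/2}$ for every non-normal column. Put $R=Y(I-H)Y^\top$ and $\Xi=YB$, where $B$ has orthonormal columns in the range of $H$.

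Let $\rho$ be the gradient, at $\Xi$, of the log-density of $\mathcal L(\Xi\mid R)$ with respect to $\gamma_\lambda$. We claim that

$$
\mathbb E|\rho|^2\le C(\beta+rp/n).\tag{5.2}
$$

The matrix $ZB$ is standard normal and independent of $(M,R)$. Hence $\mathcal L(\Xi\mid R)$ is a normal location mixture, whose score is $-\mathbb E[ZB\mid R,\Xi]$. This is the usual projection identity for scores, as in [16]. It follows that

$$
\rho=\lambda^{-1}\Xi-\mathbb E[ZB\mid R,\Xi]=\lambda^{-1}\mathbb E[U\mid R,\Xi]\,B .
$$

Since $\|B\|=1$ and $\Xi$ is a function of $YH$,

$$
\mathbb E|\rho|^2\le\sum_{j=1}^n\mathbb E\big|\mathbb E[u_j\mid R,YH]\big|^2 .
$$

For a normal column, $u_j$ and $s_j+z_j$ are jointly normal and uncorrelated, so the summand is zero. Summing Lemma 5.2(i) over the other columns proves (5.2).

The Gaussian logarithmic Sobolev inequality, applied conditionally on $R$, gives

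$$
\mathrm{KL}\big(\mathcal L(R,\Xi)\,\|\,\mathcal L(R)\otimes\gamma_\lambda\big)\le\tfrac\lambda2\,\mathbb E|\rho|^2 .\tag{5.3}
$$

Taking $Y=\sqrt K\,\mathbf X$ and $B=A$ proves the upper bound.

For the lower bound, put $W=\mathbf XP\mathbf X^\top$, $D=W-NI$ and $\xi=\mathbf X\mathbf 1/\sqrt n$. The Poincaré inequality tensorizes over the columns of $\mathbf X$, so

$$
\operatorname{Var}F(W)\le4K\,\mathbb E\operatorname{tr}(\nabla F\,W\,\nabla F).\tag{5.4}
$$

Define $e\in\mathbb R^p$ by $e_a=\sum_{b,c}(\kappa_3)_{abc}D_{bc}$. Then $\mathbb E\langle\xi,e\rangle=N\beta/\sqrt n$, and (5.4) gives $\mathbb E|e|^2\le4KN\beta$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\big|\mathbb E[\xi\mid W]\big|^2\ge\frac{N\beta}{4Kn}\ge\frac{\beta}{8K}.
$$

The relative entropy of a law with respect to $\gamma_1$ is at least half the squared norm of its mean. If $\mathbf 1\in\mathcal D$, we may take $\xi$ to be a column of $\mathbf XA$, and the lower bound follows. ∎

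### 5.2 Proof of Theorem 2.2

**Step 1. Smoothing.** Take $s=\sqrt{2K}\,X'$. Then $\sqrt{2K}\,\mathbf X$ has the law of $Y+Z'$, where $Y$ is a working sample and $Z'$ is an independent standard normal matrix. Fix a Borel set $\mathcal A$, and let $\Phi$ be the function of Lemma 5.4. Conditioning on $Y$ gives

$$
\Pr(2K\,\mathbf XP\mathbf X^\top\in\mathcal A)=\mathbb E\Phi(YPY^\top),
$$

and likewise for $P^0$. It suffices to bound $|\mathbb E\Phi(YPY^\top)-\mathbb E\Phi(YP^0Y^\top)|$.

**Step 2. Making $k$ columns normal.** Let $J=\{N+1,\dots,n\}$. Replace the columns of $Y$ indexed by $J$, one at a time, by normal columns. This does not affect $YP^0Y^\top$. By Lemma 5.2(ii) and the bound $k\max_jh_j\le1/4$, it changes $\mathbb E\Phi(YPY^\top)$ by at most

$$
Ck\Big(\frac{\sqrt p}n+\sqrt{\frac{\beta\max_jh_j}{n}}\Big)\le C\Big(\frac{k\sqrt p}{n}+\sqrt{\frac{k\beta}n}\Big).\tag{5.5}
$$

From now on these columns are normal.

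**Step 3. A common residual matrix.** Let $\mathcal E$ be the span of $\mathcal D$ and the coordinate vectors indexed by $J$. Let $A_0$ be the matrix $A$ with its rows in $J$ set to zero. Since $\sum_{j\in J}h_j\le1/4$, we have $A_0^\top A_0\succeq\frac34I$. Thus $\dim\mathcal E=2k$, and for $j\notin J$ the $j$th diagonal entry of the projection $H_{\mathcal E}$ is at most $\frac43h_j\le n^{-1/2}$.

Put $R=Y(I-H_{\mathcal E})Y^\top$. Each of $YPY^\top$ and $YP^0Y^\top$ has the form

$$
R+\Xi\Xi^\top,\qquad \Xi=YB,
$$

for some $n\times k$ matrix $B$ with orthonormal columns in $\mathcal E$. In both cases (5.2) gives $\mathbb E|\rho|^2\le\mathcal I$, where $\mathcal I=C(\beta+kp/n)$.

**Step 4. Replacing $\Xi$.** Let $\tilde\Xi\sim\gamma_\lambda$ be independent of $Y$, and put

$$
\Xi_t=e^{-t}\Xi+\sqrt{1-e^{-2t}}\;\tilde\Xi .
$$

Let $\rho_t$ be defined like $\rho$, with $\Xi_t$ in place of $\Xi$. Along this Ornstein–Uhlenbeck flow, $\mathbb E|\rho_t|^2\le e^{-2t}\mathcal I$. Integration by parts, conditionally on $R$, gives

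$$
\frac d{dt}\mathbb E\Phi(R+\Xi_t\Xi_t^\top)=-2\lambda\,\mathbb E\big\langle\rho_t,\nabla\Phi(R+\Xi_t\Xi_t^\top)\,\Xi_t\big\rangle .\tag{5.6}
$$

Here $R$ is almost surely positive definite, so $|\nabla\Phi|\le n^{-1/2}$ by Lemma 5.4.

We check the hypotheses of Lemma 5.3. Given $M$, choose a $p$-dimensional subspace of $\mathcal E^\perp$ containing the rows of $M(I-H_{\mathcal E})$. On its orthogonal complement in $\mathcal E^\perp$, the matrix $Y$ is pure noise. Hence $R=R_0+GG^\top$, where $G$ is standard normal with $n-2k-p\ge n/2$ columns and is independent of $R_0$.

Independence of the columns of $Y$ gives $\mathbb Ee^{\langle T,\Xi_t\rangle}\le e^{C|T|^2}$. By (5.3), the relative entropy in Lemma 5.3 is at most $C\mathcal I$. That lemma yields

$$
\mathbb E\big|\nabla\Phi(R+\Xi_t\Xi_t^\top)\,\Xi_t\big|^2\le C(k+\mathcal I)/n .
$$

Apply the Cauchy–Schwarz inequality to (5.6) and integrate over $t\ge0$:

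$$
\big|\mathbb E\Phi(R+\Xi\Xi^\top)-\mathbb E\Phi(R+\tilde\Xi\tilde\Xi^\top)\big|\le C\sqrt{\mathcal I(k+\mathcal I)/n}.
$$

The second expectation is the same for $P$ and for $P^0$. Moreover,

$$
\mathcal I(k+\mathcal I)\le C\{\beta(\beta+k)+k^2p/n\}.
$$

Together with (5.5), this proves the theorem. ∎

### 5.3 Proof of Theorem 2.3

Suppose that a statistic $F$ has variance at most $V$ under two laws $\nu,\nu'$, and that its means differ by $a>0$. Let $b$ be the midpoint of the means. Applying the Cauchy–Schwarz inequality to $\int(F-b)\,d(\nu-\nu')$ gives

$$
d_{\rm TV}(\nu,\nu')\ge\frac{a^2}{a^2+4V}.\tag{5.7}
$$

Let $\Pi$ be $P$ or $P^0$, and put $W=\mathbf X\Pi\mathbf X^\top$ and $D=W-NI$. Then $\mathbb ED=0$ and

$$
\mathbb ED_{ab}D_{cd}=N(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})+(\kappa_4)_{abcd}\sum_j\Pi_{jj}^2 .\tag{5.8}
$$

Since $p\le n$, we have $\Pr(\|W\|>t)\le2e^{-ct}$ for $t\ge Cn$. Let $F$ be a tensor-valued polynomial with $|\nabla F|\le\alpha(n+\|W\|)^{4}$. Applying (5.4) to each entry and splitting at $\|W\|=Cn$ gives

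$$
\mathbb E|F-\mathbb EF|^2\le Cn\,\mathbb E|\nabla F|^2+C\alpha^2.\tag{5.9}
$$

**Part (ii).** Take $F=\sum(\kappa_4)_{abcd}D_{ab}D_{cd}$. By (5.8), its two means differ by $|\kappa_4|^2\sum_jh_j(1-h_j)=|\kappa_4|\eta$. Since $\mathbb E\nabla F=0$, two applications of (5.9) give $\operatorname{Var}F\le Cn^2|\kappa_4|^2$. Now use (5.7).

**Part (i).** Put

$$
F_3=\sum(\kappa_3)_{abc}(\kappa_3)_{def}\,D_{ab}D_{cd}D_{ef},\qquad F=F_3-\langle\mathbb E^0\nabla F_3,D\rangle,
$$

where $\mathbb E^0$ is the expectation for $\Pi=P^0$. In both models, $|\nabla^3F|\le6\beta$ and $\mathbb E\nabla^2F=0$. By (5.8) and Lemma 5.1, $|\mathbb E\nabla F|\le C\beta k|\kappa_4|\le C\beta n$. Three applications of (5.9) give

$$
\operatorname{Var}F\le Cn^3\beta^2 .
$$

We have $\mathbb EF=\mathbb EF_3$. Expand $\mathbb ED_{ab}D_{cd}D_{ef}$ in cumulants of $X$. The contributing partitions of the six indices have no singleton and connect the three pairs. Their coefficients are as follows.

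| Block sizes | Coefficient |
|---|---|
| $6$ | $\sum_j\Pi_{jj}^3$ |
| $4+2$ | $\sum_j\Pi_{jj}^2$ |
| $2+2+2$ | $N$ |
| $3+3$, all three pairs split | $\sum_{j,l}\Pi_{jl}^3$ |
| $3+3$, one pair split | $\sum_{j,l}\Pi_{jj}\Pi_{jl}\Pi_{ll}$ |

For $P^0$ all coefficients equal $N$. For $P$ the first four differ from $N$ by at most $3k$. The tensors $\kappa_6$, $\kappa_4\otimes I$ and $\kappa_3\otimes\kappa_3$ have norm at most $Cp$. These four types therefore change the mean by at most $Ckp\beta$.

Since $P\mathbf 1=0$, the last coefficient for $P$ equals $|P(h_1,\dots,h_n)^\top|^2\le k$. Among partitions of the last type, $\{abc\mid def\}$ has contraction $\beta^2$ with the coefficient tensor of $F_3$. Each of the others has contraction $\operatorname{tr}T^2\ge0$, where $T_{cd}=\sum_{a,b}(\kappa_3)_{abc}(\kappa_3)_{abd}$.

The two means thus differ by at least

$$
(n-2k)\beta^2-Ckp\beta\ge n\beta^2/4,
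$$

provided $C_0$ is large. Here we used that $C_0\le\beta\le Cn$ forces $n\ge16$. The claim follows from (5.7). ∎

### 5.4 Technical lemmas

The first lemma iterates the Poincaré inequality along Appell polynomials. The case $d=2$ appears in [7], and we claim no novelty for the iteration.

**Lemma 5.1.** *Under Assumption (b), $|\kappa_{d+1}|^2\le K^d(d!)^2p$ for all $d\ge1$.*

*Proof.* Define symmetric tensors $\mathsf A_d(x)$ by

$$
\frac{e^{\langle t,x\rangle}}{\mathbb Ee^{\langle t,X\rangle}}=\sum_d\frac{\langle\mathsf A_d(x),t^{\otimes d}\rangle}{d!}.
$$

Then $\mathbb E\mathsf A_d(X)=0$ for $d\ge1$. For a symmetric tensor $T$ with slices $T_a$, we have $\partial_a\langle\mathsf A_d,T\rangle=d\langle\mathsf A_{d-1},T_a\rangle$. Induction and the Poincaré inequality give

$$
\mathbb E\langle\mathsf A_d(X),T\rangle^2\le K^d(d!)^2|T|^2.
$$

Differentiating the cumulant generating function shows that $\langle(\kappa_{d+1})_a,T\rangle=\mathbb E[X^{a}\langle\mathsf A_d(X),T\rangle]$, where $X^a$ is the $a$th coordinate of $X$. So each of the $p$ slices of $\kappa_{d+1}$ has squared norm at most $K^d(d!)^2$. ∎

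The next lemma is the central estimate.

**Lemma 5.2.** *Assume (5.1) and (c). Let $Y$ be a working sample, $H$ an orthogonal projection of rank $r\le n/4$, and $\mathcal T=(Y(I-H)Y^\top,YH)$. Suppose that $s_j$ has the law of $s$ and that $h=H_{jj}\le n^{-1/2}$.*

*(i) We have*
$$\mathbb E\big|\mathbb E[u_j\mid\mathcal T]\big|^2\le C\Big(\frac\beta n+\frac p{n^2}+\frac{ph}n\Big).$$

*(ii) Making column $j$ normal changes the law of $\mathcal T$ by at most $C(\sqrt p/n+\sqrt{\beta h/n})$ in total variation.*

*Proof.* **Step 1. Reduction to a spiked matrix.** Condition on $(s_l)_{l\ne j}$. Let $\mathbf e_j$ be the $j$th coordinate vector, and put

$$
v=\frac1{1-h}\sum_{l\ne j}H_{lj}s_l,\qquad b=\frac{(I-H)\mathbf e_j}{\sqrt{1-h}},\qquad m=n-r-p\ge n/2 .
$$

Then $Mb=\sqrt{1-h}\,(s_j-v)$. The projection $P'=I-H-bb^\top$ annihilates $\mathbf e_j$, so $MP'$ does not involve $s_j$. Split off a $p$-dimensional subspace of the range of $P'$ that contains the rows of $MP'$. This gives

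$$
Y(I-H)Y^\top=R_0+VV^\top,\qquad V=\sqrt{1-h}\,(s_j-v)w^\top+G .
$$

Here $G$ is a standard normal $p\times m$ matrix, $w$ is a unit vector, and $R_0$ is independent of $(s_j,G)$. The law of $VV^\top$ does not depend on $w$. We may therefore take $w$ uniform on $\{\pm m^{-1/2}\}^m$.

The matrix $YH$ has independent noise. If $h>0$, it involves $s_j$ only through $YH\mathbf e_j/\sqrt h$, which is $\sqrt h\,(s_j-v)$ plus a known vector plus standard normal noise. If $h=0$, it does not involve $s_j$.

Consequently the law of $\mathcal T$ given $s_j=x$ is the image, under a Markov kernel not depending on $x$, of the law of

$$
(x-v)\tilde w^\top+\tilde G,\qquad \tilde w=(\sqrt{1-h}\,w,\sqrt h),
$$

where $\tilde G$ is a standard normal $p\times(m+1)$ matrix. With respect to $Q=\mathcal L(\tilde G)$, this matrix has density

$$
\ell_x(y)=\mathbb E_w\exp\big\{(x-v)^\top y\tilde w-\tfrac12|x-v|^2\big\}.
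$$

Let $\delta=\delta(K)$ be a small constant, chosen in Step 2 before $c_0$. Put $\mathcal B=\{x:|x|^2\le\delta n\}$. Since $\sum_{l\neq j}H_{lj}^2=h(1-h)$, we have $\mathbb Ee^{\langle t,v\rangle}\le e^{Ch|t|^2}$. For small $c_0$ this gives

$$
\mathbb E|v|^2\le Cph,\qquad \Pr(|v|^2>\sqrt{\delta n})+\Pr(s\notin\mathcal B)\le e^{-cn}.\tag{5.10}
$$

The tail bound also holds for $s^*\sim\mathcal N(0,\tau I)$. These exceptional events contribute at most $Cne^{-cn}$ to (i) and (ii). We may thus assume $|v|^2\le\sqrt{\delta n}$ and work with

$$
L_0=\mathbb E_s[1_{\mathcal B}(s)\ell_s],\qquad
L_1=\mathbb E_s[1_{\mathcal B}(s)(s\ell_s-\tau\nabla_s\ell_s)],\qquad
L_2=L_0-\mathbb E_{s^*}[1_{\mathcal B}(s^*)\ell_{s^*}].
$$

Write $\|\cdot\|_q$ for the norm of $L^q(Q)$. We shall prove that

$$
\|1/L_0\|_2\le C,\tag{5.11}
$$

$$
\|L_1\|_4\le C\Big(\sqrt{\tfrac\beta n}+\tfrac{(1+|v|)\sqrt p}{n}+\sqrt{\tfrac{ph}n}\Big),\qquad
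\|L_2\|_4\le C\Big(\tfrac{\sqrt p}n+\tfrac{|v|\sqrt\beta}{n}+\sqrt{\tfrac{\beta h}n}\Big).\tag{5.12}
$$

The bound on $L_2$, averaged over $v$, gives (ii).

To deduce (i), let $f(\mathcal T)$ be bounded and $\mathbb R^p$-valued, and let $\tilde f$ be its average under the Markov kernel. Gaussian integration by parts turns $z_j$ into differentiation in $s_j$. Hence, conditionally on the other $s_l$,

$$
\mathbb E[1_{\mathcal B}(s_j)\langle u_j,f(\mathcal T)\rangle]=\int\langle L_1,\tilde f\rangle\,dQ
\le\Big(\int\frac{|L_1|^2}{L_0}dQ\Big)^{1/2}\big(\mathbb E|f(\mathcal T)|^2\big)^{1/2}.
$$

The last integral is at most $\|L_1\|_4^2\,\|1/L_0\|_2$. Averaging over the other $s_l$ and taking the supremum over $f$ gives (i).

**Step 2. Chaos expansion and high degrees.** Let $\mathcal J$ be a linear functional acting on the variable $x$, such as those defining $L_0,L_1,L_2$. The component of $\mathcal J\ell_x$ in the $d$th Wiener chaos of $Q$ has squared $L^2$ norm

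$$
\frac{c_d}{d!}\,\big|\mathcal J(x-v)^{\otimes d}\big|^2,\qquad c_d=\mathbb E\langle\tilde w,\tilde w'\rangle^d ,\tag{5.13}
$$

where primes denote independent copies. By hypercontractivity, its $L^4$ norm is at most $3^{d/2}$ times its $L^2$ norm.

We have $\langle\tilde w,\tilde w'\rangle=(1-h)q+h$, where $q$ is an average of $m$ random signs. Since $\mathbb E|q|^d\le(d/m)^{d/2}$ and the odd moments of $q$ vanish,

$$
c_d\le(Cd/n)^{d/2},\qquad\text{and}\qquad c_d\le h\sqrt n\,(Cd/n)^{d/2}\ \text{ for odd }d.\tag{5.14}
$$

The second bound uses the mean value theorem in the form $c_d\le dh\,\mathbb E(|q|+h)^{d-1}$.

Expand $\langle s-v,s'-v\rangle$ into four terms. Sub-Gaussianity and $|v|^2\le\sqrt{\delta n}$ give, for all $d\ge1$,

$$
\mathbb E\big[1_{\mathcal B}(s)1_{\mathcal B}(s')\,|\langle s-v,s'-v\rangle|^d\big]\le(C\delta nd)^{d/2},
$$

with $C$ independent of $\delta$. The same holds for $s^*$. This bounds $|\mathbb E1_{\mathcal B}(s)(s-v)^{\otimes d}|^2$. By (5.13) and (5.14), the $d$th components of $L_0$ and $L_2$ have squared norm at most $(C\delta)^{d/2}$.

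For $L_1$, the extra factor $s$ costs at most $\delta n$ in the squared norm. The gradient term has tensor norm at most $\tau d\sqrt p\,|\mathbb E1_{\mathcal B}(s)(s-v)^{\otimes(d-1)}|$. Hence the $d$th component of $L_1$ has squared norm at most $n(C\delta)^{d/2}$.

Choose $\delta$ so small that both of the following hold:

- the components of $L_1$ and $L_2$ of degree greater than $\log n$ have total $L^4$ norm at most $n^{-2}$;
- $\sum_{d\ge1}d\,(C\delta)^{d/2}\le10^{-2}$.

**Step 3. Proof of (5.11).** The mean of $L_0$ is at least $0.99$. By the choice of $\delta$, its variance and $\|\nabla L_0\|_2^2$ are at most $10^{-2}$. Thus the set

$$
\mathcal G=\{L_0\ge1/2,\ |\nabla L_0|\le1\}
$$

has $Q$-measure at least $1/2$. The function $\log L_0$ is convex, so

$$
\log L_0(y)\ge-\log2-2\operatorname{dist}(y,\mathcal G).
$$

Gaussian concentration gives $Q\{\operatorname{dist}(\cdot,\mathcal G)>t\}\le e^{-t^2/2}$, and (5.11) follows.

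**Step 4. Low degrees.** For $d\le\log n$, removing $1_{\mathcal B}$ changes the tensors in (5.13) by at most $(Cn)^{d+1}e^{-cn}$. This is negligible, so we may use exact moments.

For a scalar or vector power series $F(t)=\sum_d\langle F_d,t^{\otimes d}\rangle$ with symmetric coefficients, put

$$
[F]_\Lambda=\sum_{d\le\log n}\Lambda^d(d^3/n)^{d/4}|F_d|,\qquad 0^0=1.
$$

Symmetrization does not increase norms, and $(i+l)^{i+l}\le2^{i+l}i^il^l$. Hence $[FF']_\Lambda\le[F]_{2\Lambda}[F']_{2\Lambda}$ when $F'$ is scalar.

If $F(t)=\mathcal Je^{\langle t,x-v\rangle}$, then $\mathcal J(x-v)^{\otimes d}=d!F_d$. By (5.13) and (5.14), the part of $\mathcal J\ell_x$ of degree at most $\log n$ has $L^4$ norm at most

$$
[F^{\rm even}]_{\Lambda_0}+h^{1/2}n^{1/4}\,[F^{\rm odd}]_{\Lambda_0},\tag{5.15}
$$

for an absolute constant $\Lambda_0$. Note that $h^{1/2}n^{1/4}\le1$. Below, $F=O(a)$ means $[F]_\Lambda\le Ca$. We multiply at most four series, so only values $\Lambda\le8\Lambda_0$ are needed.

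Write

$$
\mathbb Ee^{\langle t,s\rangle}=g(t)e^{\Theta(t)},\qquad g(t)=e^{\tau|t|^2/2},\qquad\Theta=\sum_{d\ge3}\Theta_d,
$$

where $\Theta_d(t)=\langle\kappa_d(s),t^{\otimes d}\rangle/d!$. The series associated with $L_1$ and $L_2$ are

$$
F^{(1)}=\nabla\Theta\cdot g\,e^{-\langle v,t\rangle}e^\Theta,\qquad F^{(2)}=g\,e^{-\langle v,t\rangle}(e^\Theta-1).
$$

We bound the factors in turn. Since $|\mathbb E(s^*)^{\otimes d}|^2\le\{Cd(p+d)\}^{d/2}$, the $d$th term of $[g]_\Lambda$ is at most $\{C(p+d)/n\}^{d/4}$. The $d$th term of $[e^{-\langle v,t\rangle}]_\Lambda$ is at most $(C|v|n^{-1/4})^dd^{-d/4}$, and $|v|\le n^{1/4}$. Thus, for small $c_0$,

$$
g=O(1),\qquad e^{-\langle v,t\rangle}=1+O(|v|n^{-1/4}).
$$

Directly from (5.1),

$$
\Theta_3=O(\sqrt\beta\,n^{-3/4}),\qquad \nabla\Theta_4=O(\sqrt p\,n^{-3/4}),\qquad
\nabla\Theta=\nabla\Theta_4+O\big(\sqrt{\beta/n}+\sqrt p/n\big).
$$

The degree $d$ coefficient of $e^\Theta$ is a sum of at most $2^d$ products, each of at most $\lfloor d/3\rfloor$ cumulants. Its norm is therefore at most $C^dp^{\lfloor d/3\rfloor/2}$. For $d\ge4$ it contributes to $[e^\Theta]_\Lambda$ at most

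$$
(Cd)^{d}\sqrt p\;n^{(\lfloor d/3\rfloor-1)/2-d/4}.
$$

The exponent of $n$ is at most $-1$ for $d=4,5,6$, and at most $-1-(d-6)/12$ for $d\ge7$. Summing over $d\le\log n$ gives

$$
e^\Theta=1+\Theta_3+O(\sqrt p/n)=1+O(n^{-1/4}).
$$

Multiplying these expansions, we obtain

$$
F^{(1)}=g\,\nabla\Theta_4+O\Big(\sqrt{\tfrac\beta n}+\tfrac{(1+|v|)\sqrt p}{n}\Big),\qquad
F^{(2)}=g\,\Theta_3+O\Big(\tfrac{\sqrt p}n+\tfrac{|v|\sqrt\beta}n\Big).
$$

Both leading terms are odd. In (5.15) they therefore contribute at most $C\sqrt{ph/n}$ and $C\sqrt{\beta h/n}$, respectively. This proves (5.12) and the lemma. ∎

The third lemma says that $R+\Xi\Xi^\top$ does not reveal the directions of the columns of $\Xi$.

**Lemma 5.3.** *Assume (c), $k\le\sqrt n$ and $1\le\lambda\le C$. Let $R$ have the law of $R_0+GG^\top$, where $G$ is a standard normal $p\times m$ matrix independent of $R_0$, and $n/2\le m\le n$. Let $\Xi$ be a $p\times k$ random matrix with $\mathbb Ee^{\langle T,\Xi\rangle}\le e^{C|T|^2}$ for all $T$. Put*

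$$
\mathcal K=\mathrm{KL}\big(\mathcal L(R,\Xi)\,\|\,\mathcal L(R)\otimes\gamma_\lambda\big).
$$

*Then every measurable $p\times p$ matrix-valued function $\Psi$ with $|\Psi|\le1$ satisfies*

$$
\mathbb E\big|\Psi(R+\Xi\Xi^\top)\,\Xi\big|^2\le C(k+\mathcal K).
$$

*Proof.* Extend both the true law and the product law by drawing $(R_0,G)$ from its conditional law given $R$, conditionally independently of $\Xi$. The relative entropy is still $\mathcal K$, and $G$ is standard normal under both laws. Put

$$
W=GG^\top+\Xi\Xi^\top,\qquad \mathcal G=\Big\{\|W\|\le\Big(1+\frac1{2\lambda}\Big)(m-p-1)\Big\}.
$$

With probability at least $1-Ce^{-ct^2}$ we have $\|G\|\le\sqrt m+\sqrt p+t$ and $\|\Xi\|\le C(\sqrt p+\sqrt k+t)$. Hence $\Pr(\mathcal G^c)\le Ce^{-cn}$ for small $c_0$, and $\mathcal G^c$ contributes at most $C$ to the expectation.

Under the product law, $R_0$, $G$ and $\Xi$ are independent. By the Wishart density formula, the density of $\Xi$ given $(R_0,W)$ is proportional to

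$$
\exp\big\{\tfrac12(1-\lambda^{-1})|\Xi|^2\big\}\,\det(I-V^\top V)^{(m-p-1)/2}\,1\{\|V\|<1\},\qquad V=W^{-1/2}\Xi .
$$

The function

$$
-\log\det(I-V^\top V)-|V|^2=\sum_{i\ge2}\frac{\operatorname{tr}(V^\top V)^i}{i}
$$

is convex, being a sum of powers of Schatten norms. On $\mathcal G$ we have

$$
(\lambda^{-1}-1)I+(m-p-1)W^{-1}\succeq(2\lambda)^{-1}I.
$$

On $\mathcal G$, the conditional law of $\Xi$ thus has an even log-concave density with respect to $\gamma_{2\lambda}$.

Hargé's inequality [8] states that the expectation of a convex function under such a law is at most its expectation under $\gamma_{2\lambda}$. The matrix $\Psi=\Psi(R_0+W)$ is fixed by the conditioning. If $\sigma_i$ are its singular values, then on $\mathcal G$

$$
\mathbb E_{\rm prod}\big[e^{|\Psi\Xi|^2/(8\lambda)}\mid R_0,W\big]\le\prod_i(1-\sigma_i^2/2)^{-k/2}\le e^{k/2}.
$$

The entropy inequality $\mathbb Ef\le\mathcal K+\log\mathbb E_{\rm prod}e^f$ now gives $\mathbb E[1_{\mathcal G}|\Psi\Xi|^2]\le8\lambda(\mathcal K+k/2)$. ∎

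**Lemma 5.4.** *Let $N-p\ge n/2$, let $G$ be a standard normal $p\times N$ matrix, and let $\mathcal A$ be a Borel set. For a fixed $p\times N$ matrix $V$, the probability*

$$
\Phi(VV^\top)=\Pr\{(V+G)(V+G)^\top\in\mathcal A\}
$$

*depends only on $VV^\top$. On positive definite matrices, $\Phi$ is smooth and $|\nabla\Phi|\le n^{-1/2}$.*

*Proof.* The first assertion is rotation invariance. Smoothness follows by taking $V=(\Omega^{1/2},0)$.

For this $V$, let $\chi$ be the indicator of the event above, and let $g_l$ be the $l$th column of $G$. For $l>p$, placing a vector $x$ in column $l$ of $V$ gives

$$
\Phi(\Omega+xx^\top)=\mathbb E\big[\chi\,e^{\langle x,g_l\rangle-|x|^2/2}\big].
$$

Compare the terms of second order in $x$ and average over $l>p$. For every symmetric $T$,

$$
\langle\nabla\Phi(\Omega),T\rangle=\frac1{2(N-p)}\,\mathbb E\Big[\chi\sum_{l>p}(g_l^\top Tg_l-\operatorname{tr}T)\Big]\le\frac{|T|}{\sqrt{2(N-p)}}\le\frac{|T|}{\sqrt n}. \qquad∎
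$$

## Appendix. Complements on the assumptions of Theorem 2.2

Theorem 2.3 shows that the conditions on $\beta$ and $k$ are needed. The next example shows that a restriction on $p/n$ is also needed, even for symmetric populations satisfying (a) and (b).

**Example A.1.** *Let $X$ have i.i.d. components with the law of a standardized, sub-Gaussian, non-normal variable $\xi$, and let $\mathcal D=\operatorname{span}(\mathbf 1)$. There is $C_\xi$ such that $\Delta_n\to1$ whenever $p\ge C_\xi n$.*

Let $r\ge3$ be the least order at which $\xi$ has a nonzero cumulant, and call this cumulant $\varkappa$. For a unit vector $w$, put $\xi_w=\sum_lw_l\xi_l$, where the $\xi_l$ are independent copies of $\xi$. If $\max_l|w_l|\le0.9$, then

$$
|\mathbb E\xi_w^r-\mathbb E\xi^r|=|\varkappa|\,\Big|1-\sum_lw_l^r\Big|\ge|\varkappa|/10 .
$$

The $\xi_w$ are uniformly sub-Gaussian. Clipping $x^r$ at a high level therefore gives a bounded Lipschitz function $f$ and $\epsilon>0$ with $|\mathbb Ef(\xi_w)-\mathbb Ef(\xi)|\ge4\epsilon$ for all such $w$.

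For $y\in\mathbb R^p$, write $\bar f(y)=p^{-1}\sum_af(y_a)$. By symmetrization and contraction, the expectation of

$$
\sup_{|w|=1}|\bar f(\mathbf Xw)-\mathbb Ef(\xi_w)|
$$

is $O(\sqrt{n/p})$. By the bounded differences inequality, this supremum is at most $\epsilon$ with probability tending to one, provided $C_\xi$ is large. We work on that event.

Let $\mathcal A$ be the set of matrices $VV^\top$, with $V\in\mathbb R^{p\times N}$, for which there are $N+1$ unit vectors $w_j\in\mathbb R^N$ satisfying

$$
|\langle w_j,w_l\rangle|\le\tfrac12\quad(j\ne l),\qquad|\bar f(Vw_j)-\mathbb Ef(\xi)|\le2\epsilon .
$$

This set is closed, and the condition does not depend on the choice of $V$.

Write $P=TT^\top$, where $T$ has $N$ orthonormal columns. For $V=\mathbf XT$, take $w_j=\sqrt{n/N}\,T^\top\mathbf e_j$. These vectors have inner products $-1/N$, and $|Tw_j-\mathbf e_j|\to0$. Hence $N\mathbf S\in\mathcal A$ for large $n$.

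For $V=(X_1,\dots,X_N)$, every admissible $w_j$ must have a coordinate of modulus greater than $0.9$. Two of the $N+1$ vectors would share that coordinate. Their inner product would then have modulus at least $0.81-0.19>1/2$. Hence $N\mathbf S_N^0\notin\mathcal A$, and $\Delta_n\to1$.

**Example A.2.** Some smoothness of the population is needed. Let $p=1$, let $X=\pm1$ with equal probabilities, and take ordinary centering. Then $\mathbf S_N^0=1$, while $\mathbf S=1$ only if $|\sum_jX_j|=\sqrt n$. So $\Delta_n\to1$.

These examples do not show that Assumption (a) is the weakest possible form of smoothness, and they do not identify the largest admissible $c_0$. We leave both questions open.

## References

1. Bai, Z. D., Li, H. and Pan, G. (2019). Central limit theorem for linear spectral statistics of large dimensional separable sample covariance matrices. *Bernoulli* **25**, 1838–1869.
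2. Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32**, 553–605.
3. Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
4. Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. *Probab. Theory Related Fields* **164**, 459–552.
5. Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
6. Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* **2018**, 588–606.
7. Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532–569.
8. Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* **130**, 415–440.
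9. Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
10. Lukacs, E. (1942). A characterization of the normal distribution. *Ann. Math. Statist.* **13**, 91–93.
11. Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with applications. *Biometrika* **57**, 519–530.
12. Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *Ann. Appl. Probab.* **26**, 1837–1887.
13. Pan, G. (2014). Comparison between two types of large sample covariance matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* **50**, 655–677.
14. Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* **46**, 2416–2451.
15. Ren, J., Han, X., Yang, Q. and Chen, Y. (2026). Central limit theorem for linear spectral statistics of high-dimensional separable covariance matrices under general conditions. arXiv:2612.01336.
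16. Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* **2**, 101–112.
17. Talagrand, M. (2003). *Spin Glasses: A Challenge for Mathematicians*. Springer.
18. Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
19. Yin, Y. and Zhou, W. (2026). Traces of complex dependence: the GHOST framework for high-dimensional covariance inference. arXiv:2605.11372.
20. Zimmermann, D. (2013). Logarithmic Sobolev inequalities for mollified compactly supported measures. *J. Funct. Anal.* **265**, 1064–1083.
21. Zheng, S., Bai, Z. D. and Yao, J. (2015). Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. *Ann. Statist.* **43**, 546–591. arXiv:1404.6633.
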